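# Limits of bounded-exchange archiving for a uniformly distributed representation of a three-objective Pareto front

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *B*-Pareto front represents a Pareto front by $N$ points whose minimum distance is as large as possible. The evolutionary algorithm proposed for it by Chen, Zou and Xie occasionally replaces its whole archive. This paper determines how much diversity is lost if an update may replace at most $k$ members and may not decrease the minimum distance. We consider three-objective problems whose feasible solutions are all Pareto optimal and whose fronts are simply connected and have positive area. For every $k$ we construct such a problem, piecewise linear but not convex, on which every algorithm of this kind loses a fraction $k^{-1/2-o(1)}$ of the optimal distance. This holds for infinitely many $N$ and an open set of initial archives. Conversely, a simple strategy almost surely loses only a fraction $O(k^{-1/2})$ in the limit when $N$ is large. The proof rests on a rigidity theorem for nearly hexagonal circle packings, which also gives the exponent at which the least density of a $k$-saturated circle packing approaches $\pi/\sqrt{12}$.

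*Keywords:* Multi-objective optimization; Evolutionary algorithm; Diversity; *B*-Pareto front; Circle packing

## 1. Introduction

A multi-objective evolutionary algorithm (MOEA) usually reports an archive of fixed size, which should be close to the Pareto front and evenly spread over it. Whether both aims can be met depends on the archive-updating strategy; see [12] for a survey. Chen, Zou and Xie [5] made the second aim precise through the *B*-Pareto front, which maximizes the minimum distance between $N$ objective vectors. Their algorithm has three strategies. **S1** replaces a dominated member, **S2** replaces one member by a less crowded candidate, and **S3** mutates the whole archive at once. Their argument for optimal diversity relies on **S3**, which needs $N$ simultaneous successful mutations. It is therefore natural to ask what remains of the guarantee if only $k$ members can be replaced at a time.

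The corresponding question has been studied for the hypervolume indicator [4,13]. For the minimum distance, Hájek et al. [9] proposed a single-replacement rule close to **S2** and obtained good numerical results with three objectives. Alghouass et al. [1] proved that a steady-state SPEA2 reaches an optimal spread on the bi-objective OneMinMax problem. However, these results do not show how the attainable minimum distance depends on $k$ when the front is a surface.

On a surface, the question leads to circle packing. Fejes Tóth et al. [7] call a packing *$k$-saturated* if no $k-1$ circles can be replaced by $k$. Their averaging method shows that such a packing has density at least $\pi/\sqrt{12}-O(k^{-1/2})$. A bound in the opposite direction requires a packing that wastes area and yet resists every rearrangement of $k$ circles. Stability theorems such as [2] concern small displacements only. Moreover, Kuperberg et al. [11] showed that an arbitrarily narrow gap in the hexagonal packing can be widened by finite rearrangements until another circle fits. Thus, small displacements can be amplified into large ones.

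In this paper, we bound this amplification. We deduce that a rhombic lattice packing with an angle between $\pi/3$ and $\pi/3+\varepsilon_k$ admits no rearrangement of $k$ circles, where

$$\varepsilon_k=k^{-1/2}\exp\big(-K\sqrt{\ln(k+1)}\big) \tag{1}$$

and $K$ is a large absolute constant. We then construct a three-objective front on which every MOEA that replaces at most $k$ members, and never decreases the minimum distance, can be trapped with a relative loss of order $\varepsilon_k$. The front depends on $k$ but not on $N$. A strategy interpolating between **S2** and **S3** shows that the exponent $1/2$ is exact for the class of problems considered. To the best of our knowledge, neither this exponent nor the one for saturated packings was known to be sharp.

The paper is organized as follows. Section 2 defines the problems and algorithms. Section 3 proves the rigidity theorem, and Section 4 derives the two bounds for MOEAs. Sections 5 and 6 contain discussions and conclusions.

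## 2. Combining diversity with a bounded exchange

We consider problems

$$\min F(x)=(f_1(x),f_2(x),f_3(x)),\qquad x\in S_x, \tag{2}$$

where $S_x$ is a box and $F$ is continuous. The Pareto front is denoted by $PF$. Distances are Euclidean, $B(y,r)$ is a closed ball, and a set is *$r$-separated* if its points are at mutual distances at least $r$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1. The diversity of a *B*-Pareto front

**Definition 1.** Problem (2) is a **diversity problem** if every feasible solution is Pareto optimal and $PF$ is simply connected and has positive area.

These problems have bounded and simply connected fronts, so they are regular in the sense of [5]. Like OneMinMax, they isolate the task of spreading the archive.

Let $div(Y)$ be the minimum distance between the members of $Y$, let $DIV(\mathcal A)=div(F(\mathcal A))$ with repetitions counted, and put

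$$\delta_N=\max\{div(Y);\ Y\subseteq PF,\ |Y|=N\}.$$

In [5], a *B*-Pareto front maximizes $div$ subject to a covering condition. The condition holds if, after one end of a closest pair is deleted, the balls of radius $div(Y)$ about the remaining points cover $PF$. A maximizer with the fewest closest pairs has this property, since otherwise the deleted point could be moved to an uncovered position. Hence every *B*-Pareto front of size $N$ has diversity $\delta_N$.

Let $\Pi$ be the plane $y_1+y_2+y_3=0$. The difference of two points of $PF$ has coordinates of both signs, so the orthogonal projection of $PF$ to $\Pi$ is bi-Lipschitz. In particular, $PF$ is a Lipschitz image of a compact planar set. For such sets, Borodachov et al. [3] proved that

$$\lim_{N\to\infty}\delta_N\sqrt N=\big(2\,\mathrm{area}(PF)/\sqrt3\big)^{1/2}. \tag{3}$$

### 2.2. Definition of a bounded exchange

**Definition 2.** An MOEA with archives $\mathcal A^{(1)},\mathcal A^{(2)},\ldots$ of size $N$ is a **$k$-exchange MOEA** if every update replaces at most $k$ members and $DIV(\mathcal A^{(t+1)})\ge DIV(\mathcal A^{(t)})$.

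Here $t$ counts updates, so one generation may contain many of them. Updates that leave $DIV$ unchanged are allowed. Candidates may be chosen in any way, even with full knowledge of $F$.

For $\mathcal B\subseteq\mathcal A$, let $sep(\mathcal B,\mathcal A)$ be the least distance in objective space between two members of $\mathcal A$, at least one of which lies in $\mathcal B$. The following is a $k$-exchange MOEA.

**Algorithm 1.** Archive updating with exchange size $k$

```
for t = 1, 2, ... do
    Choose uniformly a nonempty subset B of A with |B| ≤ k;
    Mutate every member of B independently to obtain B';
    A' := (A \ B) ∪ B';
    if B' is feasible and sep(B', A') > sep(B, A) then A := A';
end for
```

As in [5], the mutation density is assumed to be continuous and positive on $S_x\times S_x$. For $|\mathcal B|=1$ the test is the diversity test of **S2**, and for $|\mathcal B|=N$ it is that of **S3**. The convergence metric of [5] vanishes identically on a diversity problem, so the tests involving it are omitted.

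## 3. Rigidity of nearly hexagonal lattices

Let $\Lambda\subset\mathbb R^2$ be the hexagonal lattice with minimum distance 1. Its points are called *sites*, and $E$ is the set of its six unit vectors. Let $e^\perp$ be $e$ rotated by $\pi/2$, and let $\mathsf R_\omega$ be the rotation by $\omega$. We also need

$$\Lambda^*=\{y;\ 2e\cdot y\in\mathbb Z\ \text{ for all } e\in E\}.$$

This lattice consists of the sites and the centers of the unit triangles, so it is the union of three cosets of $\Lambda$.

### 3.1. Construction of an excess function

**Definition 3.** Let $\varepsilon>0$ be small. A set $P\subset\mathbb R^2$ is **admissible** if it is $(1-\varepsilon)$-separated, every point of the plane is within distance 1 of $P$, and $|\Lambda\setminus P|\le|P\setminus\Lambda|<\infty$. The **excess** of $p\in P$ is

$$\xi(p)=\mathrm{area}(\mathcal V_p)-\tfrac{\sqrt3}{2}(1-\varepsilon)^2+\varepsilon,$$

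where $\mathcal V_p$ is the Voronoi cell of $p$.

**Lemma 1.** *We have $\xi(p)\ge\varepsilon$. There is an absolute constant $c_0>0$ such that, if $\xi(p)\le c_0$, then for some $\omega(p)\in[-\pi/6,\pi/6]$ each point $p+\mathsf R_{\omega(p)}e$, $e\in E$, is within $C\xi(p)$ of a point of $P$.*

**Proof.** See Appendix A. □

Fix a Delaunay triangulation of $P$. Its triangles have sides at least $1-\varepsilon$ and circumradii at most 1. Hence their areas and angles are bounded below, and the vertex degrees are bounded. If $\xi(p)\le c_0$ and $c_0$ is small, the triangles at $p$ are the six nearly equilateral ones given by Lemma 1. Indeed, every point in the circumdisc of such a triangle is within $0.6$ of one of its vertices.

Let $\xi_T$ be the largest excess of a vertex of $T$, and let $\bar\xi$ be the function equal to $\xi_T$ on each triangle $T$.

A site $z$ and a point $p\in P$ are *matched* if $|p-z|\le1/10$. We then write $p=p_z=z+u(z)$. The matching is one-to-one. By admissibility, there are at least as many unmatched points as unmatched sites.

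**Lemma 2.** *Let $\varphi:\Lambda\to[0,1]$ have finite support and equal 1 within distance 5 of every unmatched point and every unmatched site. Put $\varphi(p_z)=\varphi(z)$, and put $\varphi(p)=1$ for unmatched $p$. Then*

$$\sum_{p\in P}\varphi(p)\xi(p)\le3\varepsilon\sum_{z\in\Lambda}\varphi(z)+C\sum_{|z-z'|=1}|\varphi(z)-\varphi(z')|\,|u(z)|,$$

*where terms with $\varphi(z)=\varphi(z')$ are omitted from the last sum.*

**Proof.** Let $H_z$ be the Voronoi hexagon of $z$ in $\Lambda$, which has area $\sqrt3/2$. Since $\sum_p\varphi(p)\ge\sum_z\varphi(z)$,

$$\sum_p\varphi(p)\xi(p)-3\varepsilon\sum_z\varphi(z)\le\sum_{p,z}(\varphi(p)-\varphi(z))\,\mathrm{area}(\mathcal V_p\cap H_z).$$

In a nonzero term, $|p-z|<1.6$. The assumption on $\varphi$ then forces $p=p_{z'}$ with $|z-z'|=1$, and forces $z$ to be matched. Every $y\in\mathcal V_p\cap H_z$ satisfies $|y-p_{z'}|\le|y-p_z|$, and hence

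$$0\le|y-z'|^2-|y-z|^2\le C(|u(z)|+|u(z')|).$$

Thus the intersection has area at most $C(|u(z)|+|u(z')|)$. □

### 3.2. Control of displacements on small scales

A row of touching circles can be stretched but not compressed, so the displacement along the row is nearly monotone. The next lemma expresses this fact in a form that remains valid in the presence of defects and rotated regions. Its functions are analogous to the entropies for the eikonal equation in [6].

**Lemma 3.** *For every $\theta>0$ below an absolute constant there are Lipschitz functions $V_e\ge0$ and $W_e$ on $\mathbb R^2$, $e\in E$, with the following properties, where $V=\sum_eV_e$.*

*(a) $|W_e|\le C\theta V_e$, and $V_e\le V_{e'}+V_{e''}$ whenever $e=e'+e''$.*

*(b) $\partial_eV_e+\partial_{e^\perp}W_e\ge-C(\varepsilon+\theta\bar\xi)$ almost everywhere.*

*(c) For every triangle $T$, with the maxima taken over its vertices,*

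$$c\min\Big\{\theta^2,\max_p\mathrm{dist}(p,\Lambda^*)\Big\}\le\int_TV\le C\Big(\xi_T+\max_p\mathrm{dist}(p,\Lambda)\Big).$$

**Proof.** See Appendix B. □

Define

$$\mu(y,R)=R^{-2}\int_{B(y,R)}V,\qquad X(y,R)=R^{-1}\int_{B(y,R)}\bar\xi .$$

**Lemma 4.** *If $0<\lambda\le1/4$ and $\theta\le\lambda^3$, then*

$$\mu(y,\lambda R)\le C\big(\mu(y,R)+\varepsilon R+\theta\lambda^{-2}X(y,R)\big).$$

**Proof.** Denote the expression in parentheses by $\eta$. Put $r=\lambda R$, $\zeta(y')=r^{-2}(2-|y'|/r)_+$ and $\tilde V_e=V_e*\zeta$. Convolve Lemma 3(b) with $\zeta$ and move the derivative of $W_e$ onto $\zeta$. On $B(y,R/2)$ this gives

$$\partial_e\tilde V_e\ge-C\Big(\varepsilon+\theta r^{-2}\int_{B(y,R)}\bar\xi+\theta r^{-3}\int_{B(y,R)}V\Big)\ge-C\eta/R .$$

Write $e=e'+e''$ with $e',e''\in E$. For $s,s'\in[0,R/4]$, this inequality and Lemma 3(a) yield

$$\tilde V_e(y)\le\tilde V_e(y+se)+C\eta\le\tilde V_{e'}(y+se+s'e')+\tilde V_{e''}(y+se+s'e'')+C\eta .$$

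The two arguments on the right range over parallelograms of area $cR^2$ in $B(y,R/2)$. Averaging over $s$ and $s'$ therefore gives $\tilde V_e(y)\le C\eta$. Finally, $\mu(y,\lambda R)\le\sum_e\tilde V_e(y)$. □

The constant in Lemma 4 does not depend on $\lambda$. We can therefore pass from a large scale $h$ to the unit scale in about $\sqrt{\ln h}$ steps.

**Proposition 1.** *There are absolute constants $h_0$ and $K_0$ with the following property, where $\Theta(h)=\exp(K_0\sqrt{\ln h})$. Let $P$ be admissible, $h\ge h_0$ and $v\le1/\Theta(h)$. Suppose that for every $y$,*

$$\sum_{p\in P\cap B(y,h)}\mathrm{dist}(p,\Lambda)\le vh^2,\qquad\sum_{p\in P\cap B(y,h)}\xi(p)\le vh. \tag{4}$$

*Then all points and sites are matched, and $\max|u|\le\Theta(h)v$.*

**Proof.** We proceed in three steps.

*1. Choice of parameters.* Put $J=\lceil\sqrt{\ln h}\rceil$, $\lambda=h^{-1/J}$ and $h_j=\lambda^{-j}$ for $0\le j\le J$. Taking $h_0$ large makes $\lambda$ as small as needed and ensures $J\le4\ln(1/\lambda)$. By (4), Lemma 3(c) and $\xi\ge\varepsilon$,

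$$\mu(y,h)+X(y,h)+\varepsilon h\le Cv. \tag{5}$$

Suppose that $X(y,h_i)\le\kappa$ for all $i>j$. At most $J$ applications of Lemma 4 give $\mu(y,h_j)\le\lambda^{-a}(v+\theta\kappa)$, where $a>0$ is an absolute constant. Now choose $\theta=\lambda^{a+3}$ and $\kappa=v/\theta$. Then

$$X(y,h_i)\le\kappa\ \text{ for all } i>j\quad\Longrightarrow\quad\mu(y,h_j)\le2\lambda^3\kappa . \tag{6}$$

With $K_0=3a+9$ we also have $\kappa\le\theta^2$ and $\kappa\le\Theta(h)v$.

*2. Good and bad sites.* Call a site $z$ *good* if $X(z,h_j)\le\kappa$ for all $j$, and *bad* otherwise. Outside a bounded set we have $\bar\xi\le3\varepsilon$. Since $\varepsilon h\le C\theta\kappa$, there are finitely many bad sites.

For a good site $z$, the integrals of $V$ and $\bar\xi$ over $B(z,1/\lambda)$ are at most $2\lambda\kappa$ and $\kappa/\lambda$, respectively. By Lemmas 1 and 3(c), every point of $P\cap B(z,50)$ is within $\kappa$ of $\Lambda^*$, and its neighbors form a nearly regular unit hexagon. The only vectors of $\Lambda^*$ with length close to 1 are those in $E$. Hence, in $B(z,20)$, the set $P$ is obtained from one of the three cosets of $\Lambda$ in $\Lambda^*$ by displacements of at most $\kappa$.

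To each bad site assign the largest radius $h_j$ at which $X>\kappa$. By (5), this radius is at most $\lambda h$. The finite Vitali covering lemma selects disjoint balls $B(z_i,r_i)$ of this kind such that the balls $B(z_i,3r_i)$ contain all bad sites. Let

$$D=\bigcup_iB(z_i,10r_i),$$

and let $\Omega$ be the unbounded component of $\mathbb R^2\setminus D$. Every site within distance 1 of $\Omega$ is good. The associated coset is locally constant along $\Omega$ and equals $\Lambda$ far away. Thus all points and sites within distance 10 of $\Omega$ are matched, with $|u|\le\kappa$. It remains to prove that there is no bad site.

*3. Exclusion of bad sites.* Suppose that $S=\sum_ir_i>0$. Every component of $D$ has diameter less than $h$. Otherwise, for a point $y$ in that component, the discs $B(z_i,10r_i)$ meeting $B(y,h/2)$ would satisfy $\sum20r_i\ge h/2$. The corresponding disjoint balls $B(z_i,r_i)$ lie in $B(y,h)$, so $X(y,h)\ge\kappa/40$, contrary to (5).

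The diameters of the components sum to at most $20S$, and every point outside $\Omega$ lies in the convex hull of a component. Hence at most $ChS$ sites lie outside $\Omega$. Define

$$\varphi(z)=1\quad(z\notin\Omega),\qquad\varphi(z)=\max_i\Big(2-\frac{|z-z_i|}{10r_i}\Big)_+\quad(z\in\Omega).$$

This function satisfies the assumptions of Lemma 2, and $\sum_z\varphi(z)\le ChS$. For adjacent sites,

$$|\varphi(z)-\varphi(z')|\le\sum_{i:\ |z-z_i|\le21r_i}r_i^{-1}.$$

If the left side is nonzero, then $z$ is within distance 1 of $\Omega$. In that case $|u(z)|\le\kappa\le\theta^2$, so Lemma 3(c) gives $|u(z)|\le C\int_{B(z,3)}V$. By the maximality of $r_i$ and (6), the last sum in Lemma 2 is at most

$$C\sum_ir_i^{-1}\int_{B(z_i,r_i/\lambda)}V\le C\lambda\kappa S.$$

Moreover, $\varphi=1$ at every vertex of a triangle meeting some $B(z_i,r_i)$. Therefore

$$\kappa S\le\sum_i\int_{B(z_i,r_i)}\bar\xi\le C\sum_p\varphi(p)\xi(p)\le C(\varepsilon h+\lambda\kappa)S\le C\lambda\kappa S .$$

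This is impossible for small $\lambda$. □

### 3.3. The rigidity theorem

**Theorem 1.** *If $K$ in (1) is sufficiently large, the following holds for every $k\ge1$. Let $L$ be the lattice generated by unit vectors $a_1,a_2$ with angle in $[\pi/3,\pi/3+\varepsilon_k]$. If $P'\subset\mathbb R^2$ is 1-separated, $|L\setminus P'|\le k$ and $|P'\setminus L|\ge|L\setminus P'|$, then $P'=L$.*

**Proof.** Put $Z=\exp\big(\tfrac K3\sqrt{\ln(k+1)}\big)$, so that $\varepsilon_k\sqrt k=Z^{-3}$. For large $K$, the number $Z$ exceeds any required absolute constant. Since $\ln(Z\sqrt k)\le K\ln(k+1)$, we also have $\Theta(Z\sqrt k)\le Z$.

*1. The displacements are small.* Map $L$ onto $\Lambda$ by a linear map of distortion $1+O(\varepsilon_k)$. The image of $P'$ is $(1-\varepsilon)$-separated with $\varepsilon=C\varepsilon_k$. Extend it to a maximal $(1-\varepsilon)$-separated set $P$. Each point of $P\setminus\Lambda$ is within $1/\sqrt3$ of a site, and this site is missing from $P$. Hence $|P\setminus\Lambda|\le Ck$, and $P$ is admissible.

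Apply Lemma 2 to the indicator of the sites within distance 10 of $\Lambda\setminus P$. The last sum vanishes, so the points with $\varphi=1$ have total excess at most $C\varepsilon k$. Every other point has excess at most $3\varepsilon$. Thus (4) holds with $h=Z\sqrt k$ and $v=CZ^{-2}$.

By Proposition 1, everything is matched. In particular $|P\setminus\Lambda|=|\Lambda\setminus P|$, so the extension added no point. In the original coordinates,

$$P'=\{ia_1+ja_2+u(i,j);\ i,j\in\mathbb Z\},$$

where $u$ has at most $k$ nonzero values and $w=\max|u|\le C/Z$.

*2. The mean displacement is much smaller than $w$.* Let $\Delta_1,\Delta_2$ denote forward differences in $i,j$. Put $f=u\cdot a_1$, $g=u\cdot a_2$ and

$$Q_j=\sum_i|\Delta_1u(i,j)|^2,\qquad Q_i'=\sum_j|\Delta_2u(i,j)|^2,\qquad Q=\sum_jQ_j+\sum_iQ_i'.$$

From $|a_1+\Delta_1u|\ge1$ we get $\Delta_1f\ge-|\Delta_1u|^2/2$. Since $\Delta_1f$ sums to zero along each row, both $\sum_i|\Delta_1f(i,j)|$ and $\max_i|f(i,j)|$ are at most $Q_j$. The same holds for $g$ along columns. Consequently,

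$$|u(i,j)|\le C(Q_j+Q_i'),\qquad\sum_{i,j}(|\Delta_1f|+|\Delta_2g|)\le Q,\qquad\sum_i|g(i,j)|\le Q. \tag{7}$$

In the third direction, $|a_1-a_2+\Delta_1u-\Delta_2u|\ge1$ and $|a_1-a_2|^2\le1+C\varepsilon$. Expanding the square gives

$$s:=\Delta_2f+\Delta_1g\le C\varepsilon+q, \tag{8}$$

where $q=|\Delta_1f|+|\Delta_2g|+|\Delta_1u|^2+|\Delta_2u|^2$ satisfies $\sum q\le2Q$.

Let $I\subseteq\mathbb Z$ be an interval, and let $\sum_I$ denote summation over $i\in\mathbb Z$ and $j\in I$. Define $\beta=\int_0^1|g+r\Delta_1g|\,dr$. Then

$$|\Delta_1g|/4\le\beta\le w,\qquad\textstyle\sum_I\beta\le\sum_I|g|,\qquad\beta\,\Delta_1g=\Delta_1(g|g|/2).$$

By (7), both $\gamma=\beta$ and $\gamma=\Delta_1g$ satisfy $\sum_i|\gamma(i,j)|\le2Q$ and $\sum_{i,j}|\Delta_2\gamma|\le2Q$. Summation by parts in $j$ therefore gives

$$\Big|\sum\nolimits_I\gamma\,\Delta_2f\Big|\le6wQ .$$

As $\beta\Delta_1g$ sums to zero along rows, $|\sum_I\beta s|\le6wQ$. Using $|s|=2s_+-s$ and (8), we obtain $\sum_I\beta|s|\le C(\varepsilon\sum_I|g|+wQ)$. Furthermore,

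$$\sum\nolimits_I(\Delta_1g)^2=\sum\nolimits_I(s-\Delta_2f)\Delta_1g\le4\sum\nolimits_I\beta|s|+6wQ,$$

and $\sum(\Delta_1f)^2\le2wQ$. Hence

$$\sum_{j\in I}Q_j\le C\Big(\varepsilon\sum\nolimits_I|g|+wQ\Big). \tag{9}$$

The symmetric inequality holds for columns. Taking $I=\mathbb Z$ in both gives $Q\le C(\varepsilon kw+wQ)$, and so $Q\le C\varepsilon kw$. For $|I|=\ell$, the right side of (9) is at most $C(\varepsilon\ell+w)Q$ by (7). Put $\eta=\varepsilon\sqrt k\le CZ^{-3}$. By (7) again, the mean of $|u|$ over any $\ell\times\ell$ block of indices is at most

$$C\big(\eta^2+\eta w\sqrt k/\ell\big)w. \tag{10}$$

*3. The displacements vanish.* If $w\sqrt k<h_0$, then (10) with $\ell=1$ gives $w\le C(\eta^2+\eta h_0)w$. Hence $w=0$.

Otherwise put $h=w\sqrt k$, so that $h_0\le h\le\sqrt k$ and $\varepsilon h=\eta w$. By (10), the mean of $|u|$ over any ball of radius $4h$ is at most $C\eta w$. This gives the first condition in (4) with $v=C\eta w$. The second follows from Lemma 2 with $\varphi(z)=\min\{1,(3-|z-y|/h)_+\}$. Proposition 1 now yields $w\le CZ\eta w\le CZ^{-2}w$, a contradiction. □

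**Corollary 1.** *The infimum of the densities of $k$-saturated packings of the plane by congruent circles is $\pi/\sqrt{12}-k^{-1/2+o(1)}$ as $k\to\infty$.*

**Proof.** By Theorem 1, the lattice packing with angle $\pi/3+\varepsilon_k$ is $k$-saturated. Its density is $\pi/(4\sin(\pi/3+\varepsilon_k))\le\pi/\sqrt{12}-c\varepsilon_k$.

For the other direction we follow [7]. Take a $k$-saturated packing of circles of diameter 1. Every disc of radius $R=c\sqrt k$ contains at least as many centers as a hexagonal packing has in the concentric disc of radius $R-1$, since otherwise they could be exchanged. Averaging over the discs gives density at least $\pi/\sqrt{12}-C/R$. □

## 4. Approximation of a *B*-Pareto front by bounded exchanges

### 4.1. Construction of the problem

Theorem 1 does not cover rearrangements at the boundary of a front. We therefore bend the front slightly, so that it carries a grid whose angle is exactly $\pi/3$ near the boundary and larger inside.

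Let $e_1,e_2\in\Pi$ be unit vectors with angle $\pi/3$, and let $\nu$ be a unit normal of $\Pi$. Put $n_1=(2e_1-e_2)/\sqrt3$ and $n_2=(2e_2-e_1)/\sqrt3$, and define the unit vectors

$$a_1(s)=\tfrac12e_2+\tfrac{\sqrt3}2(n_1\cos s+\nu\sin s),\qquad a_2(s)=\tfrac12e_1+\tfrac{\sqrt3}2(n_2\cos s-\nu\sin s).$$

Then $a_i(0)=e_i$, and

$$a_1(s)\cdot a_2(s')=\tfrac12-\tfrac38(1-\cos s)(1-\cos s')-\tfrac34\sin s\sin s'. \tag{11}$$

Let $\sigma=\sqrt{\varepsilon_k}$, which is small because $K$ is large. For $s,s'\in[0,\sigma]$, the angle between these vectors lies in $[\pi/3,\pi/3+\varepsilon_k]$. It equals $\pi/3$ if $ss'=0$, and it is at least $\pi/3+c\varepsilon_k$ if $s,s'\ge\sigma/2$.

For a large integer $M$, define the step function

$$s(r)=\sigma\sin\frac{\pi\lfloor Mr\rfloor}{M-1},\qquad0\le r<1.$$

It vanishes on its first and last steps, its jumps are $O(1/M)$, and its total variation is at most $2\sigma$. Our problem is

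$$\min F(x)=\int_0^{x_1}a_1(s(r))\,dr+\int_0^{x_2}a_2(s(r))\,dr,\qquad x\in[0,1]^2. \tag{12}$$

The map $F$ is piecewise linear, and

$$F(x)-F(x')=(x_1-x_1')e_1+(x_2-x_2')e_2+O(\sigma|x-x'|). \tag{13}$$

Thus $F$ is injective and all its chords are nearly parallel to $\Pi$, so no solution dominates another. Hence (12) is a diversity problem. Its area element is the sine of the angle in (11), so

$$\mathrm{area}(PF)\ge\tfrac{\sqrt3}2(1+c\varepsilon_k). \tag{14}$$

Let $n$ be a multiple of $M$ and let $N=(n+1)^2$. On the enlarged front $nPF$, consider the grid

$$\Gamma=\{z_{ij}=nF(i/n,j/n);\ 0\le i,j\le n\}.$$

Consecutive points of a row or column are at distance exactly 1. By (11), $|z_{i+1,j}-z_{i,j+1}|\ge1$, and by (13) all other distances exceed 1. Therefore $div(\Gamma)=1$.

**Lemma 5.** *Suppose that the points $z_{ij}+u_{ij}$ lie on $nPF$ and have mutual distances at least 1. If at most $\ell$ of the $u_{ij}$ are nonzero and $w=\max|u_{ij}|\le c/\ell$, then $w=0$.*

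**Proof.** The unit vector $d_i=z_{i+1,j}-z_{ij}$ satisfies $d_i\cdot(u_{i+1,j}-u_{ij})\ge-2w^2$. In each row, the left side is nonzero at most $2\ell$ times. The vectors $d_i=e_1+O(\sigma)$ have total variation $O(\sigma)$. Summation by parts gives

$$e_1\cdot u_{i'j}\ge e_1\cdot u_{ij}-\eta\quad(i'>i),\qquad\eta=C(\ell w+\sigma)w.$$

The same holds for $e_2\cdot u$ along columns.

By (13), $u_{ij}=b_1e_1+b_2e_2+O(\sigma w)$, where $(b_1,b_2)$ is the displacement in the parameter square $[0,n]^2$. At the corner $(0,0)$ we have $b_1,b_2\ge0$, so $e_1\cdot u\ge-2\eta$ throughout the row $j=0$. On this row $b_2\ge0$, so

$$(e_2-\tfrac12e_1)\cdot u=\tfrac34b_2+O(\sigma w)\ge-\eta .$$

It follows that $e_2\cdot u\ge-2\eta$ on this row, and $e_2\cdot u\ge-3\eta$ everywhere. Starting from the corner $(n,n)$ gives $e_2\cdot u\le3\eta$. By symmetry, $|e_1\cdot u|\le3\eta$. Thus $w\le C(\ell w+\sigma)w$, which forces $w=0$. □

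At the boundary we use Groemer's theorem [8]. A finite 1-separated planar set whose convex hull has area $A$ and perimeter $\ell$ has at most $2A/\sqrt3+\ell/2+1$ points. For $A>0$, equality requires the points to be the vertices of a triangulation of the hull by unit equilateral triangles. In particular, a rhombus with angle $\pi/3$ and integer side $b$ holds at most $(b+1)^2$ such points, and only the lattice arrangement attains this number.

**Lemma 6.** *If $M$ is sufficiently large in terms of $k$, then for every multiple $n$ of $M$, the only 1-separated $N$-point subset of $nPF$ sharing at least $N-k$ points with $\Gamma$ is $\Gamma$.*

**Proof.** Suppose that there are counterexamples with $M\to\infty$. Work in the parameter square $[0,n]^2$ with the distance $n|F(y/n)-F(y'/n)|$. Each counterexample removes at most $k$ grid points and adds equally many other points.

After passing to a subsequence, the removed and added points split into groups of bounded diameter whose mutual distances tend to infinity. Translate each group by an integer vector so that it stays bounded. After passing to a further subsequence, the following statements hold for each group.

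1. Its removed points are fixed and its added points converge.
2. The translated square converges to the plane, a half-plane or a quadrant, bounded by grid lines.
3. The distance converges locally uniformly to a Euclidean distance in which the coordinate vectors have length 1 and an angle $\alpha\in[\pi/3,\pi/3+\varepsilon_k]$.

Statement 3 holds because $s(\cdot/n)$ changes by $O(1/M)$ over a unit interval. If the limit region is not the plane, then $\alpha=\pi/3$, because $s$ vanishes at both ends.

In the limit, each group gives a 1-separated modification of a lattice in its region. In the plane, apply Theorem 1. In a half-plane or quadrant, apply Groemer's theorem to a lattice rhombus that contains the group and lies in the region. In both cases the group adds no more points than it removes, and equality holds only if the limits of the added points are the removed points.

The total numbers of added and removed points agree, so equality holds in every group. Hence the counterexamples are nonzero displacements of at most $k$ grid points whose size tends to zero. This contradicts Lemma 5. □

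### 4.2. The loss of every $k$-exchange MOEA

**Theorem 2.** *For every $k\ge1$ there is a piecewise linear diversity problem on $[0,1]^2$ with the following property. For infinitely many $N$ there is a nonempty open set of initial archives from which every $k$-exchange MOEA satisfies*

$$DIV(\mathcal A^{(t)})\le(1-c\,\varepsilon_k)\,\delta_N\qquad\text{for all } t.$$

*In particular, this happens with positive probability under uniform random initialization.*

**Proof.** Take problem (12) with $M$ as in Lemma 6, and put $Y^*=\Gamma/n$. By (3) and (14), for all large multiples $n$ of $M$,

$$div(Y^*)=1/n\le(1-2c\varepsilon_k)\delta_N .$$

Fix such an $n$. The $N$-point subsets of $PF$ with $div\ge1/(2n)$ form a compact space under the Hausdorff distance. Let $\mathcal N$ be the closed ball of radius $r$ about $Y^*$ in this space. Choose $r$ so small that $div\le(1-c\varepsilon_k)\delta_N$ on $\mathcal N$. By Lemma 5 with $\ell=N$, we may also assume that $Y^*$ is the only member of $\mathcal N$ with $div\ge1/n$.

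We claim that for some $\gamma\in(0,1/(2n))$, no exchange of at most $k$ points leads from $Y\in\mathcal N$ to $Y'\notin\mathcal N$ when both sets have $div\ge1/n-\gamma$. Otherwise, let $\gamma\to0$ and pass to convergent subsequences. The limit of $Y$ is $Y^*$. The limit of $Y'$ has $div\ge1/n$, shares at least $N-k$ points with $Y^*$, and is at distance at least $r$ from $Y^*$. This contradicts Lemma 6.

Consider the archives with $DIV>1/n-\gamma$ whose images are at distance less than $r$ from $Y^*$. They form a nonempty open set. Since $DIV$ never decreases, the claim shows by induction that a $k$-exchange MOEA started in this set has $F(\mathcal A^{(t)})\in\mathcal N$ for all $t$. □

### 4.3. A guarantee with the same exponent

The next proof adapts the averaging method of [7].

**Theorem 3.** *For every diversity problem and every $k\ge1$ there is an $N_0$ such that, for $N\ge N_0$ and every initial archive, Algorithm 1 satisfies*

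$$\lim_{t\to\infty}DIV(\mathcal A^{(t)})\ge(1-Ck^{-1/2})\,\delta_N\qquad\text{almost surely.}$$

**Proof.** We may assume that $k$ exceeds an absolute constant. Because $PF$ projects to $\Pi$ with an absolute bi-Lipschitz constant, there is a number $\rho=c\sqrt k\ge1$ such that a ball of radius $\rho\delta$ contains at most $k$ points of any $\delta$-separated subset of $PF$.

Let $N'=\lfloor N(1+1/\rho)^3\rfloor+1$ and $\delta=\delta_{N'}$. Fix a $\delta$-separated set $Y\subset PF$ of size $N'$. For every archive $\mathcal A$,

$$\int_{\mathbb R^3}\Big(|Y\cap B(y,\rho\delta)|-\big|\{x\in\mathcal A;\ F(x)\in B(y,(\rho+1)\delta)\}\big|\Big)\,dy>0 .$$

Choose $y$ at which the integrand is positive.

Fix $\delta'<\delta$, and call a member *crowded* if another member is at distance less than $\delta'$ in objective space. Suppose that a crowded member exists. Let $\mathcal B$ consist of one crowded member and all members whose images lie in $B(y,(\rho+1)\delta)$. Then $|\mathcal B|\le|Y\cap B(y,\rho\delta)|\le k$.

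With probability at least some $p>0$ independent of $\mathcal A$, the algorithm selects $\mathcal B$ and generates candidates whose images are within $(\delta-\delta')/3$ of distinct points of $Y\cap B(y,\rho\delta)$. This holds because $Y$ is finite, $F$ is continuous and the mutation density is bounded below. The candidates are farther than $\delta'$ from each other and from all retained members. Thus they are accepted, and the number of crowded members decreases.

Consequently, from any archive, $DIV\ge\delta'$ is reached within $N$ steps with probability at least $p^N$. It is therefore reached almost surely, and it then persists. Letting $\delta'$ increase to $\delta$ shows that the limit is almost surely at least $\delta_{N'}$. By (3), $\delta_{N'}/\delta_N\to(1+1/\rho)^{-3/2}>1-2/\rho$. □

## 5. Discussions

Theorem 2 does not depend on the variation operators or on the running time. It covers **S2**, the rule of [9], and every extension of them to a fixed number of simultaneous replacements that never decreases the minimum distance. The loss persists as $N\to\infty$ on a fixed front that is nearly a flat rhombus. This contrasts with the bi-objective result of [1], where single replacements give an optimal spread on a linear front.

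The results have three limitations. First, the convergence theorem of [5] is stated for convex objectives, whereas problem (12) is regular but not convex. We do not know whether the same exponent holds within the convex class. Second, Theorem 2 gives a positive probability of failure, not a probability close to one, and it does not apply to algorithms that sometimes decrease the minimum distance. Third, the two bounds differ by a factor $\exp(O(\sqrt{\ln k}))$, which comes from the iteration in Proposition 1.

## 6. Conclusions

On three-objective diversity problems with large archives, the best worst-case guarantee of a $k$-exchange MOEA is a fraction $1-k^{-1/2+o(1)}$ of the diversity of a *B*-Pareto front. Equivalently, exchanges of $\eta^{-2+o(1)}$ members are necessary and sufficient to guarantee a relative loss of at most $\eta$. On this class, no such strategy with a fixed exchange size can replace the whole-archive mutation and still guarantee convergence to a *B*-Pareto set.

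## Appendix A. Proof of Lemma 1

We make the classical proof of Thue's theorem, as presented in [10], quantitative. Rescale $P$ to be 1-separated, and put $r=1/\sqrt3$. Each other point $q$ with $|q-p|<2r$ cuts from $B(p,r)$, by its bisector with $p$, a segment of half-angle

$$\beta_q=\arccos\big(|q-p|/(2r)\big)\le\pi/6 .$$

No point is at distance less than $r$ from three 1-separated points, since two of them would subtend an angle of at most $2\pi/3$. Hence the segments have disjoint interiors, and $\sum_q\beta_q\le\pi$.

A segment has area $A(\beta)=(\beta-\sin\beta\cos\beta)/3$. This function is smooth and strictly convex on $[0,\pi/6]$, so

$$A(\beta)\le\tfrac{6\beta}{\pi}A(\tfrac\pi6)-c\beta(\tfrac\pi6-\beta).$$

Since $\pi r^2-6A(\pi/6)=\sqrt3/2$,

$$\mathrm{area}(\mathcal V_p)-\tfrac{\sqrt3}2\ge c\Big(\pi-\sum_q\beta_q\Big)+c\sum_q\beta_q(\tfrac\pi6-\beta_q)\ge0 .$$

This proves $\xi(p)\ge\varepsilon$.

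The left side is at most $C\xi(p)$. Rounding each $\beta_q$ to the nearer of $0$ and $\pi/6$ therefore causes a total error $O(\xi(p))$, and $\sum_q\beta_q=\pi-O(\xi(p))$. For small $\xi(p)$, exactly six angles are rounded to $\pi/6$. Their points are at distance $1+O(\xi(p))$ from $p$. Their arcs have disjoint interiors and angular size $\pi/3-O(\xi(p))$, so their directions are equally spaced up to $O(\xi(p))$. Undoing the rescaling adds an error $O(\varepsilon)\le C\xi(p)$. □

## Appendix B. Proof of Lemma 3

*1. A cutoff function.* Put $m(p)=|\omega(p)|+\xi(p)$ if $\xi(p)\le c_0$, and $m(p)=1$ otherwise. Define

$$\chi(p)=\min\{1,(2-m(p)/\theta)_+\},\qquad\tau(p)=\begin{cases}\tan(\omega(p)/2),&\xi(p)\le2\theta,\\0,&\text{otherwise.}\end{cases}$$

Extend $\chi$ and $\tau$ affinely to each triangle. Call $T$ *active* if $\chi$ is not identically zero on it. An active triangle has a vertex $p$ with $m(p)<2\theta$.

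Let $q$ be another vertex of $T$. If $\xi(q)\le2\theta$, the common edge shows that $|\omega(q)-\omega(p)|\le C(\xi(p)+\xi(q))$. Otherwise $\xi_T>2\theta$. It follows in either case that, on $T$,

$$|\nabla\chi|\le C\xi_T/\theta,\qquad|\tau|\le C\theta,\qquad|\nabla\tau|+|\tau-\tan(\omega(p)/2)|\le C\xi_T. \tag{B.1}$$

*2. Phases.* Each edge vector of an active triangle $T$ is within $C\theta$ of a unique vector of $E$. Let $L_T$ be the linear map sending the edge vectors to these vectors. By Lemma 1, $L_T=\mathsf R_{-\omega(p)}+O(\xi(p))$. On $T$, define

$$U(y)=y-L_T(y-p),\qquad\psi_e(y)=2e\cdot U(y)\bmod1 .$$

At every vertex $q$ we have $U(q)\equiv q$ modulo $\Lambda$. The increment of $U$ along an edge depends only on that edge. Thus the definitions of $\psi_e$ agree on common edges of active triangles. Also, $\psi_e=\psi_{e'}+\psi_{e''}$ if $e=e'+e''$.

Write the edge vector that $L_T$ sends to $e$ as $\ell\,\mathsf R_\beta e$. Then $\ell\ge1-\varepsilon$ and $|\ell-1|+|\beta-\omega(p)|\le C\xi(p)$. The vector $g=L_T^{\top}e$ satisfies

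$$g\cdot\mathsf R_\beta e=1/\ell,\qquad g\cdot\mathsf R_\beta e^\perp=O(\xi(p)),\qquad\nabla\psi_e=2(e-g)=O(\theta).$$

Now use the identity

$$e+\tan(\beta/2)\,e^\perp=\mathsf R_\beta e-\tan(\beta/2)\,\mathsf R_\beta e^\perp .$$

The scalar product of this vector with $e$ is 1, and its product with $g$ is $1/\ell+O(\theta\xi_T)$. By (B.1), replacing $\tan(\beta/2)$ by $\tau$ on the left changes its product with $\nabla\psi_e$ by $O(\theta\xi_T)$. Hence $(e+\tau e^\perp)\cdot\nabla\psi_e=2(1-1/\ell)+O(\theta\xi_T)$, and

$$-C(\varepsilon+\theta\xi_T)\le(e+\tau e^\perp)\cdot\nabla\psi_e\le C\xi_T. \tag{B.2}$$

*3. The functions.* Let $G$ be the 1-periodic function with $G(r)=\min\{r,\theta^2(1-r)\}$ on $[0,1]$. Then $0\le G\le\theta^2$, and $G'\in\{1,-\theta^2\}$ almost everywhere. Moreover, $G(r)$ is the minimum of the sublinear function $\max\{r',-\theta^2r'\}$ over $r'\in r+\mathbb Z$, so $G$ is subadditive. On active triangles put

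$$V_e=\chi G(\psi_e)+(1-\chi)\theta^2,\qquad W_e=\chi\tau G(\psi_e).$$

Elsewhere put $V_e=\theta^2$ and $W_e=0$. These functions are Lipschitz, because $\chi$ vanishes on every inactive triangle. Property (a) follows from (B.1) and subadditivity.

On an active triangle,

$$\partial_eV_e+\partial_{e^\perp}W_e=\chi G'(\psi_e)\,(e+\tau e^\perp)\cdot\nabla\psi_e+(G-\theta^2)\,\partial_e\chi+\tau G\,\partial_{e^\perp}\chi+\chi G\,\partial_{e^\perp}\tau,$$

where the first term is zero if $\psi_e$ is constant. By (B.2), this term is at least $-C(\varepsilon+\theta\xi_T)$ for either value of $G'$. By (B.1), the other terms are $O(\theta\xi_T)$. On inactive triangles the left side vanishes. This proves (b).

*4. Proof of (c).* The lower bound is immediate on inactive triangles. On an active triangle, the inequality $G(r)+G(-r)\ge\min\{\mathrm{dist}(r,\mathbb Z),\theta^2/2\}$ gives

$$V\ge c\min\{\mathrm{dist}(U,\Lambda^*),\theta^2\}.$$

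If the distance is at least $\theta^2$ throughout $T$, we are done. Otherwise, since $\nabla U=O(\theta)$, the same point of $\Lambda^*$ is nearest to $U$ throughout $T$. The distance is then the norm of an affine map, so it is at least half its maximum on a fixed fraction of $T$. This proves the lower bound.

For the upper bound, let $\rho$ be the largest distance of a vertex of $T$ from $\Lambda$. Since $V\le6\theta^2$, we may assume that $\rho<1/10$ and $\xi_T\le c_0$. The edge vectors of $T$ are then within $2\rho$ of $E$. At each vertex $q$ it follows that $\theta(1-\chi(q))\le m(q)\le C(\rho+\xi_T)$. If $T$ is active, the same site is nearest to $U$ throughout $T$, so $G(\psi_e)\le2\,\mathrm{dist}(U,\Lambda)\le2\rho$. Thus $V\le C(\rho+\xi_T)$ on $T$. □
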